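# Characterizing the Priors That Are Bayesian Kernel Models

Claude

*Autonomous unpublished manuscript*

### Abstract

A Bayesian kernel model writes a random function as the integral of a Mercer kernel against a random finite signed measure. We ask which priors have this form when the kernel may be chosen freely. For a Gaussian process with universal covariance the answer is a cube-root law: a kernel exists if and only if the cube roots of the covariance eigenvalues are summable for every probability measure on the domain. We also find the exact infimum, over normalized kernels, of the expected total variation of the mixing measure. A Matérn process in dimension $d$ qualifies exactly when its smoothness exceeds $d$, which is twice what it needs to lie in a reproducing kernel Hilbert space (RKHS). In contrast, every prior on the RKHS of a Mercer kernel is a sum of two kernel models. On the circle we solve the same problem for stable priors, and we show that the functions whose $m$th derivative is a measure form the function space of a kernel model only for even $m$.

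**Keywords:** Bayesian kernel models, Gaussian processes, stable processes, signed measures, reproducing kernel Hilbert space, optimal design

## 1. Introduction

A kernel can be turned into a prior on functions in two standard ways: as the covariance of a Gaussian process, or by integration against a random measure. Pillai et al. (2007) gave the second construction a function analytic foundation and called it the *Bayesian kernel model*.

Let $\mathcal X$ be an infinite compact subset of a Euclidean space, and let $\mathcal B(\mathcal X)$ be the space of finite signed Borel measures on it. For a Mercer (continuous, positive semi-definite) kernel $K$, the functions available to the model are

$$\mathcal G_K=\{\mathcal L_K[\gamma]:\gamma\in\mathcal B(\mathcal X)\},\qquad \mathcal L_K[\gamma](x)=\int_{\mathcal X}K(x,u)\,\gamma(du).$$

Pillai et al. proved that $\mathcal G_K$ is a dense subspace of the RKHS $\mathcal H_K$. It is a proper subspace whenever $\mathcal L_K$ is injective (Steinwart and Ziegel, 2021). Pillai et al. also compared two Gaussian models: Model I, in which the function is a Gaussian process, and Model II, in which the mixing measure is. For a fixed kernel of infinite rank these differ, because the paths of Model I lie outside $\mathcal H_K$.

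That comparison leaves open whether Model I for one kernel is Model II for another. More generally:

> Which priors are carried by $\mathcal G_K$ for *some* Mercer kernel $K$?

We call such a prior a Bayesian kernel model. The kernel must be deterministic, but it may be rough, non-stationary and tailored to the prior. The mixing measure may have any distribution. No single continuous function $h$ presents an obstruction, since $h\in\mathcal G_K$ for $K(x,u)=h(x)h(u)$. For priors there is nevertheless a sharp one.

Let $\lambda_j(R,\mu)$ be the positive eigenvalues of the integral operator with kernel $R$ on $L^2(\mu)$. Let $\mathcal P(\mathcal X)$ be the set of probability measures and $\|\gamma\|$ the total variation norm. Put

$$\tau(R)=\sup_{\mu\in\mathcal P(\mathcal X)}\sum_j\lambda_j(R,\mu)^{1/3},\qquad \kappa_K^2=\max_xK(x,x),\qquad \|f\|_{\mathcal G_K}=\inf\{\|\gamma\|:f=\mathcal L_K[\gamma]\},$$

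with $\inf\emptyset=\infty$. A kernel $R$ is *universal* if $\mathcal L_R$ is injective.

**Theorem 1** *A centered Gaussian process $f$ with continuous paths and universal covariance $R$ is a Bayesian kernel model if and only if $\tau(R)<\infty$. Moreover, with the infimum over all Mercer kernels,*

$$\inf_K\ \kappa_K^2\,\mathbb E\|f\|_{\mathcal G_K}=\sqrt{2/\pi}\ \tau(R)^{3/2}.\tag{1}$$

The factor $\kappa_K^2$ makes the left side insensitive to rescaling $K$; the zero kernel is excluded. The infimum is approached by instances of Model II in which one kernel both smooths the mixing process and serves as its covariance.

### 1.1 Overview

Section 2 proves a stronger form of Theorem 1, extends it to many non-Gaussian priors, and shows that the obstruction disappears for sums of two kernel models. Section 3 gives examples. Section 4 treats stable priors and spline spaces on the circle by a different method. Section 5 lists open problems, and the longer proofs are in Appendix A.

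**Remark 2** *The closest earlier work concerns the larger space $\mathcal H_K$. Lukić and Beder (2001) give a test for Gaussian paths to lie in a given RKHS, and Karvonen and Sørensen (2026) treat a given Banach space of functions. Steinwart (2024) lets the RKHS vary. He shows that $\sum_j\lambda_j(R,\mu)^{1/2}<\infty$ is necessary when its kernel is bounded, and that a Matérn process lies in some RKHS exactly when its smoothness exceeds $d/2$. Schölpple and Steinwart (2023) ask which function spaces embed in an RKHS. Flaxman et al. (2016) and Tan and Mukherjee (2018) build Gaussian priors by applying a given integral operator. To our knowledge the existence question for $\mathcal G_K$ has not been studied, and the only known obstructions were those inherited from $\mathcal H_K$.*

**Remark 3** *Several of our tools are borrowed. The factorization in Section 2.2 adds a third factor to the product of two Hilbert–Schmidt operators that underlies Steinwart's condition. The structure of Gaussian random measures is classical (Horowitz, 1986), and powers of kernels are studied by Steinwart and Scovel (2012). Our choice of measure uses the variational argument of Kiefer and Wolfowitz (1960); compare Lewis (1978). Proposition 10 is an estimate of the kind developed by Birman and Solomyak (1977). Averaging over translations, used in Section 4, is a standard device (Rudin, 1962).*

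## 2. Characterizing the Priors of the Kernel Model

We first obtain a necessary condition and then construct a kernel whenever it holds.

### 2.1 Properties of Kernel Integrals

Write $K_x=K(\cdot,x)$ and $\gamma(g)=\int g\,d\gamma$. The integral $\mathcal L_K[\gamma]=\int K_u\,\gamma(du)$ converges in $\mathcal H_K$, and

$$\langle\mathcal L_K[\gamma],g\rangle_K=\gamma(g),\qquad g\in\mathcal H_K.\tag{2}$$

On bounded sets of measures, $\mathcal L_K$ is continuous from the weak\* topology to $C(\mathcal X)$. Hence the balls of $\mathcal G_K$ are compact in $C(\mathcal X)$, the function $\|\cdot\|_{\mathcal G_K}$ is Borel, and the infimum defining it is attained.

For a positive measure $\mu$ of mass at most one, the inclusion $J_\mu:\mathcal H_K\to L^2(\mu)$ has Hilbert–Schmidt norm at most $\kappa_K$. Its adjoint is $J_\mu^*\phi=\mathcal L_K[\phi\mu]$.

Let $\|T\|_{S_q}$ be the $\ell^q$ quasi-norm of the singular values of an operator $T$. We use two facts (McCarthy, 1967): $\|AB\|_{S_r}\le\|A\|_{S_p}\|B\|_{S_q}$ for all positive exponents with $1/r=1/p+1/q$, and $\|\cdot\|_{S_q}^q$ is subadditive for $q\le1$.

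**Definition 4** *A Mercer kernel $R$ is nearly universal if the measures $\gamma$ concentrated on $\{x:R(x,x)>0\}$ with $\mathcal L_R[\gamma]=0$ form a finite-dimensional space.*

This allows boundary conditions and finitely many linear constraints. Both examples in Section 3 of Pillai et al., the Brownian bridge and the periodic spline kernel, are nearly universal.

### 2.2 A Necessary Condition

Let $f$ be a random continuous function for which $R(x,y)=\mathbb Ef(x)f(y)$ is a Mercer kernel. Writing $\|\cdot\|_2$ for the norm of $L^2(\mathbf P)$, we have $\|\gamma(f)\|_2=\|\mathcal L_R[\gamma]\|_R$.

The exponent $1/3$ comes from a factorization. Suppose that $\sigma$ is a positive measure of mass at most one, and that $U:L^2(\sigma)\to L^2(\mathbf P)$ is a Hilbert–Schmidt operator with

$$U\mathcal L_K[\gamma]=\gamma(f)\quad\text{for all }\gamma\in\mathcal B(\mathcal X).\tag{3}$$

For $\mu\in\mathcal P(\mathcal X)$, the operator $T=UJ_\sigma J_\mu^*$ sends $\phi$ to $\int f\phi\,d\mu$. Thus $T^*T$ is the integral operator of $R$ on $L^2(\mu)$. Since $T$ is a product of three Hilbert–Schmidt operators, $\|T\|_{S_{2/3}}\le\kappa_K^2\|U\|_{S_2}$. Taking the supremum over $\mu$ gives

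$$\tau(R)^{3/2}\le\kappa_K^2\,\|U\|_{S_2}.\tag{4}$$

The next proposition produces $U$ with no assumption on the distribution of the mixing measure.

**Proposition 5** *Let $R$ be nearly universal. Suppose that a Mercer kernel $K$, an event $A$ and a constant $c$ satisfy*

$$m:=\mathbb E\big[\|f\|_{\mathcal G_K}1_A\big]<\infty,\qquad \|\gamma(f)\|_2\le c\,\mathbb E\big[|\gamma(f)|1_A\big]\quad\text{for all }\gamma\in\mathcal B(\mathcal X).\tag{5}$$

*Then $\tau(R)<\infty$. If $R$ is universal, then $\tau(R)^{3/2}\le c\,m\,\kappa_K^2$.*

### 2.3 Cube Roots of a Covariance

The factorization suggests taking $K$ to be an operator cube root of $R$. For a prescribed measure this root need not be a Mercer kernel, even if it has finite trace. For a suitably chosen measure it is.

**Proposition 6** *Let $R$ be a Mercer kernel with $\sum_j\lambda_j(R,\mu)^{1/3}<\infty$ for every $\mu\in\mathcal P(\mathcal X)$. Then $\tau(R)<\infty$. Moreover, let $\varepsilon>0$ and let $\rho\in\mathcal P(\mathcal X)$ have full support. There is a $\mu\in\mathcal P(\mathcal X)$ equivalent to $\rho$ such that, with $\lambda_j,\phi_j$ the eigenvalues and continuous orthonormal eigenfunctions of $R$ on $L^2(\mu)$, the series*

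$$K(x,u)=\sum_j\lambda_j^{1/3}\phi_j(x)\phi_j(u)\tag{6}$$

*converges uniformly and $\kappa_K^2\le\tau(R)+\varepsilon$.*

We can now state the full form of Theorem 1.

**Theorem 7** *Let $f$ be a centered Gaussian process with continuous paths and covariance $R$. Consider the following statements.*

*(a) $\mathbf P(f\in\mathcal G_K)>0$ for some Mercer kernel $K$.*

*(b) $\sum_j\lambda_j(R,\mu)^{1/3}<\infty$ for every $\mu\in\mathcal P(\mathcal X)$.*

*(c) There are a Mercer kernel $K$, a $\mu\in\mathcal P(\mathcal X)$ and a measurable centered Gaussian process $W$ with covariance $K$ such that, almost surely,*

$$f(x)=\int_{\mathcal X}K(x,u)\,W(u)\,\mu(du)\quad\text{for all }x.$$

*Then (b) and (c) are equivalent and imply (a). If $R$ is nearly universal, all three are equivalent. If $R$ is universal, (1) holds.*

**Proof** Assume (b), and take $\mu$ and $K$ from Proposition 6. The variables $\xi_j=\int f\phi_j\,d\mu$ are orthogonal, with $\mathbb E\xi_j^2=\lambda_j$. Since $\mathbb E\|f\|_{L^2(\mu)}^2=\sum_j\lambda_j$, Bessel's inequality is almost surely an equality, so $f=\sum_j\xi_j\phi_j$ in $L^2(\mu)$. Set

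$$W=\sum_j\lambda_j^{-1/3}\xi_j\phi_j.$$

This series converges in $L^2(\mu)$ almost surely, because $\mathbb E\sum_j\lambda_j^{-2/3}\xi_j^2=\sum_j\lambda_j^{1/3}<\infty$. By (6) it also converges almost surely at each point, and it defines a measurable Gaussian process with covariance $K$. The continuous functions $\mathcal L_K[W\mu]$ and $f$ agree in $L^2(\mu)$, hence everywhere. This proves (c), which implies (a). Furthermore,

$$\kappa_K^2\,\mathbb E\|f\|_{\mathcal G_K}\le\kappa_K^2\int\mathbb E|W(u)|\,\mu(du)\le\sqrt{2/\pi}\,\kappa_K^3\le\sqrt{2/\pi}\,(\tau(R)+\varepsilon)^{3/2}.$$

This is the upper bound in (1).

If (c) holds, then $Ug=\int gW\,d\mu$ satisfies (3), and $\|U\|_{S_2}^2=\int K(u,u)\,\mu(du)<\infty$. So (4) gives (b).

Assume (a), with $R$ nearly universal. For some $n$ the event $A=\{\|f\|_{\mathcal G_K}\le n\}$ has probability $p>0$. Choose $t>0$ so that a standard normal variable $Y$ has $\mathbf P(|Y|<t)=p/2$. Every standard normal $Y$ then satisfies $\mathbb E[|Y|1_A]\ge tp/2$. Thus (5) holds, and Proposition 5 gives (b).

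Finally, let $R$ be universal and $\mathbb E\|f\|_{\mathcal G_K}<\infty$. Then (5) holds with $A$ the whole space and $c=\sqrt{\pi/2}$. Proposition 5 gives the lower bound in (1). ■

The freedom to choose $\rho$ is useful. An atomic $\rho$ gives $f=\sum_iw_iK(\cdot,u_i)$ with $\sum_i|w_i|<\infty$, on any prescribed dense sequence of knots. When Lebesgue measure has full support in $\mathcal X$, it gives a mixing measure with an integrable density. So once the kernel is free, the discrete, absolutely continuous and general measures considered by Pillai et al. all produce the same nearly universal Gaussian priors.

When (b) fails for a nearly universal $R$, the Gaussian prior is singular with respect to every Bayesian kernel model. For each $K$, almost every path then has the following property: any finite expansions $\sum_iw_{ni}K(\cdot,u_{ni})$ that converge to it pointwise have $\sum_i|w_{ni}|\to\infty$. Otherwise a subsequence would stay in a compact ball of $\mathcal G_K$.

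The criterion is not special to Gaussian priors.

**Corollary 8** *Let $f$ be as in Section 2.2, not necessarily Gaussian. If $\tau(R)<\infty$, then $f$ is a Bayesian kernel model. The converse holds if $R$ is nearly universal and $\|\gamma(f)\|_2\le c_0\,\mathbb E|\gamma(f)|$ for some $c_0$ and all $\gamma$.*

**Proof** The construction of $W$ in $L^2(\mu)$ used only second moments. For the converse, take $A=\{\|f\|_{\mathcal G_K}\le n\}$ with $\mathbf P(A^c)\le1/(4c_0^2)$. By the Cauchy–Schwarz inequality, (5) holds with $c=2c_0$. ■

The moment condition holds whenever the kurtosis of $\gamma(f)$ is bounded uniformly in $\gamma$. This covers series priors with independent centered Laplace or uniform coefficients.

### 2.4 Sums of Two Kernel Models

A sum of two RKHSs is again an RKHS. Kernel models behave very differently.

**Theorem 9** *Let $Q$ be a Mercer kernel and let $f$ be any random function with $\mathbf P(f\in\mathcal H_Q)=1$. There are Mercer kernels $K_+$ and $K_-$, as close to $Q$ in the uniform norm as desired, such that*

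$$\mathbf P(f\in\mathcal G_{K_+}+\mathcal G_{K_-})=1.$$

Conversely, $\mathcal G_{K_1}+\dots+\mathcal G_{K_n}\subset\mathcal H_{K_1+\dots+K_n}$. Sums of two kernel models therefore give exactly the priors carried by the RKHS of some Mercer kernel, and further summands add nothing.

## 3. Four Concrete Examples

For stationary covariances the condition can be read from the spectrum.

**Proposition 10** *Let $\mathcal X\subset\mathbb R^d$ have nonempty interior, and let $R(x,y)=\int e^{i\xi\cdot(x-y)}F(d\xi)$ for a finite symmetric positive measure $F$. Then*

$$\tau(R)<\infty\quad\Longleftrightarrow\quad\sum_{n\in\mathbb Z^d}F\big(n+[0,1)^d\big)^{1/3}<\infty.$$

*If $F$ has a nonzero absolutely continuous part, then $R$ is universal.*

**Example 1 (Matérn processes)** With smoothness $\nu>0$, the spectral density is proportional to $(1+|\xi|^2)^{-\nu-d/2}$. The lattice sum converges exactly when $\nu>d$. The paths lie locally in the Sobolev space $H^r$ for all $r<\nu$, so Theorem 9 applies when $\nu>d/2$. For $\nu\le d/2$ no RKHS contains the paths (Steinwart, 2024, Theorem 4.1). There are thus three regimes.

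| Smoothness | Kernel models needed |
|---|---|
| $\nu>d$ | one |
| $d/2<\nu\le d$ | exactly two |
| $\nu\le d/2$ | no finite number suffices |

The common choice $\nu=3/2$ passes through all three as $d=1,2,3$.

**Example 2 (Smooth functions)** On the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, take the stationary Gaussian process whose covariance has Fourier coefficients

$$\hat R(n)=(1+|n|)^{-3d}\log^{-3}(2+|n|).$$

This covariance is universal, and (b) fails for Lebesgue measure. Splitting the spectral sum at $|n|=|h|^{-1/2}$ shows that each derivative of order at most $d$ has increments of variance $O(|\log|h||^{-2})$ at lag $h$. These derivatives therefore have continuous versions (Adler and Taylor, 2007, Theorem 1.4.1), and the paths are in $C^d$.

By Theorem 7, *no Mercer kernel satisfies $C^d(\mathbb T^d)\subset\mathcal G_K$.* The order $d$ is sharp. For $s>d$ the coefficients $(1+|n|^2)^{-s/2}$ define a Mercer kernel with $H^s=\mathcal L_K[L^2]\subset\mathcal G_K$. So $H^s$ fits inside a kernel model exactly when $s>d$, although it is an RKHS for all $s>d/2$.

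In the next two examples the $\zeta_j$ are independent standard normal variables.

**Example 3 (Lebesgue measure is not enough)** On $[0,1]$, let $b_j$ be the tent function of height one on $[2^{-j},2^{1-j}]$. Let $f$ be the sum of $\sum_jj^{-1}\zeta_jb_j$ and an independent Matérn process with $\nu=2$. Its covariance is universal. Under Lebesgue measure the eigenvalues of the first summand decay geometrically, so the series in (b) converges by subadditivity.

Now let $\mu$ put mass proportional to $1/(j\log^2(j+1))$ at the peak of $b_j$. The series is then at least a positive multiple of $\sum_jj^{-1}\log^{-2/3}(j+1)=\infty$. Hence $f$ is not a Bayesian kernel model.

**Example 4 (Near universality cannot be dropped)** On the circle, let

$$f(x)=\sum_{j\ge1}j^{-3/2}\zeta_j\cos(2\pi3^jx),\qquad K(x,u)=\sum_{j\ge1}j^{-5/4}\cos(2\pi3^jx)\cos(2\pi3^ju).$$

Under Lebesgue measure the covariance eigenvalues are $j^{-3}/2$, so (b) fails. However, $a_j=j^{-1/4}\zeta_j$ satisfies $a:=\sup_j|a_j|<\infty$ almost surely. The Riesz product $\gamma=\prod_j\big(1+(a_j/a)\cos(2\pi3^ju)\big)$ is a probability measure with $\int\cos(2\pi3^ju)\,\gamma(du)=a_j/(2a)$ (Zygmund, 1959, Section V.7). Thus $f=\mathcal L_K[2a\gamma]$, and (a) holds.

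## 4. Lévy Priors and Splines on the Circle

In this section $\mathcal X=\mathbb T$, $e_n(x)=e^{2\pi inx}$ and $f_t=f(\cdot+t)$. We identify a stationary kernel $k(x-u)$ with the function $k$, and complexify $\mathcal H_K$ where needed.

### 4.1 Reduction to Stationary Kernels

Translation invariant problems can be reduced to stationary kernels by averaging the inner product of $\mathcal H_K$ over translations.

**Proposition 11** *Let $K$ be any Mercer kernel on $\mathbb T$. Put $a_n=\|e_n\|_K^2$, with $a_n=\infty$ if $e_n\notin\mathcal H_K$. Then $\bar K=\sum_na_n^{-1}e_n$ is a stationary Mercer kernel with $\kappa_{\bar K}\le\kappa_K$, and*

$$\|f\|_{\mathcal G_{\bar K}}\le\int_{\mathbb T}\|f_t\|_{\mathcal G_K}\,dt\qquad\text{for all }f\in C(\mathbb T).$$

In particular, every stationary prior satisfies $\mathbb E\|f\|_{\mathcal G_{\bar K}}\le\mathbb E\|f\|_{\mathcal G_K}$.

### 4.2 Symmetric α-Stable Processes

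Let $1<\alpha<2$, and let $M$ be symmetric $\alpha$-stable noise on $\mathbb T$ with Lebesgue control measure. Thus $\mathbb E|M(h)|=c_\alpha\|h\|_{L^\alpha}$ for real $h$. For a stationary Mercer kernel $k$, define

$$f=k*M=\sum_n\hat k(n)\hat M(n)e_n.$$

The series converges uniformly almost surely, since $\mathbb E|\hat M(n)|$ is bounded.

The noise has infinite total variation, so this formula does not exhibit $f$ as an element of $\mathcal G_k$. Pillai et al., who simulate with $\alpha=1.5$, discard the small jumps. The next theorem says when the untruncated prior is a Bayesian kernel model for a different kernel.

**Theorem 12** *Suppose $\hat k(n)>0$ for all $n$. Then $k*M$ is a Bayesian kernel model if and only if $k=K*g$ for a stationary Mercer kernel $K$ and some $g\in L^\alpha(\mathbb T)$. If $\hat k(n)$ is non-increasing for $n\ge1$, this holds if and only if*

$$\sum_{n\ge1}\big(n^{\alpha-2}\,\hat k(n)^\alpha\big)^{1/(\alpha+1)}<\infty.\tag{7}$$

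For $\hat k(n)=(1+|n|)^{-\beta}$ with $\beta>1$, the condition is $\beta>2-1/\alpha$. Setting $\alpha=2$ in (7) gives back the cube-root law, since the covariance then has coefficients proportional to $\hat k(n)^2$.

### 4.3 Spline Spaces

Pillai et al. ask how kernel models relate to specific smoothness classes. Example 2 settles containment for periodic Sobolev spaces. The natural candidates for equality are

$$BV^m=\{f\in C(\mathbb T):f^{(m)}\in\mathcal B(\mathbb T)\},\qquad m\ge2,$$

with the derivative taken in the sense of distributions. These are the spaces behind locally adaptive regression splines of degree $m-1$ (Mammen and van de Geer, 1997).

**Theorem 13** *There is a Mercer kernel $K$ on $\mathbb T$ with $\mathcal G_K=BV^m$ if and only if $m$ is even.*

So the spaces of adaptive linear and cubic splines arise from Bayesian kernel models. The space of adaptive quadratic splines does not, even if non-stationary kernels are allowed.

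## 5. Discussion

Although $\mathcal G_K$ is dense in $\mathcal H_K$, the two families of spaces carry different priors, and changing the kernel does not remove the difference. For nearly universal Gaussian priors it is measured exactly by $\tau(R)$. Adding a second kernel removes it for all priors. Three problems remain open.

1. Degenerate covariances: Example 4 shows that without near universality a non-Gaussian mixing measure can succeed where Theorem 7(c) fails. We have no criterion for this case.
2. General Lévy priors: Theorem 12 relies on translation invariance and a finite first moment. It does not cover non-stationary priors or Cauchy noise.
3. Regularity of the mixing process: The process $W$ in Theorem 7 has a continuous covariance, but we have not determined when it can be given continuous paths.

## Appendix A. Proofs

### A.1 Proof for Proposition 5

Let $E=\{x:R(x,x)=0\}$. By continuity, $f$ vanishes on $E$ almost surely. Let $\Pi$ be the orthogonal projection of $\mathcal H_K$ onto the functions that vanish on $E$, and put $K'(x,u)=\langle\Pi K_x,\Pi K_u\rangle_K$. This is a Mercer kernel with $\kappa_{K'}\le\kappa_K$ and $\mathcal L_{K'}=\Pi\mathcal L_K$. Hence $\|f\|_{\mathcal G_{K'}}\le\|f\|_{\mathcal G_K}$ almost surely. Replacing $K$ by $K'$, we may assume that all functions in $\mathcal G_K$ vanish on $E$.

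Take finitely many functions $g_i=\mathcal L_K[\gamma_i]$. At almost every outcome in $A$ we can write $f=\mathcal L_K[Z]$ with $\|Z\|=\|f\|_{\mathcal G_K}$. The symmetry of $K$ gives $\gamma_i(f)=Z(g_i)$, so

$$\sum_i|\gamma_i(f)|\le\|f\|_{\mathcal G_K}\Big\|\sum_i|g_i|\Big\|_\infty\quad\text{on }A.$$

By (5),

$$\sum_i\|\gamma_i(f)\|_2\le cm\,\Big\|\sum_i|g_i|\Big\|_\infty.\tag{8}$$

In particular, $\mathcal L_K[\gamma]=0$ implies $\gamma(f)=0$ almost surely, and hence $\mathcal L_R[\gamma]=0$. So (3) defines a linear map $U:\mathcal G_K\to L^2(\mathbf P)$.

We apply Pietsch's domination theorem (Diestel et al., 1995, Theorem 2.12). It states that if a linear map $U$ on a subspace of $C(\mathcal X)$ satisfies $\sum_i\|Ug_i\|\le C\|\sum_i|g_i|\|_\infty$ for all finite families, then $\|Ug\|\le C\int|g|\,d\sigma$ for some $\sigma\in\mathcal P(\mathcal X)$. By (8) we may take $C=cm$. Since the functions vanish on $E$, we may replace $\sigma$ by its restriction to $\mathcal X\setminus E$.

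If $\phi\in L^\infty(\sigma)$ annihilates $\mathcal G_K$, then $\mathcal L_K[\phi\sigma]=0$, and so $\mathcal L_R[\phi\sigma]=0$. By near universality such $\phi$ form a finite-dimensional space. The closure of $\mathcal G_K$ in $L^1(\sigma)$ therefore has finite codimension, and $U$ extends to a bounded operator on $L^1(\sigma)$. Call its norm $b$. If $R$ is universal, then $\mathcal G_K$ is dense in $L^1(\sigma)$ and $b\le cm$.

For any finite Borel partition $\{B_i\}$, omitting null sets,

$$\sum_i\big\|U\big(\sigma(B_i)^{-1/2}1_{B_i}\big)\big\|_2^2\le b^2\sum_i\sigma(B_i)\le b^2.$$

Along a refining sequence of partitions that generates the Borel sets, the spans of the indicators increase to a dense subspace of $L^2(\sigma)$. So the restriction of $U$ to $L^2(\sigma)$ has $\|U\|_{S_2}\le b$. Both claims now follow from (4). ■

### A.2 Proof for Proposition 6

Define $C_\mu=\int R_x\otimes R_x\,\mu(dx)$ on $\mathcal H_R$. This operator is positive, has trace at most $\kappa_R^2$, and has nonzero eigenvalues $\lambda_j(R,\mu)$. The integrand is continuous in trace norm, so $\mu\mapsto C_\mu$ is continuous from the weak topology of $\mathcal P(\mathcal X)$ to the trace norm.

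For $s>0$, put

$$\ell_\mu(x,s)=\langle R_x,(C_\mu+s)^{-1}R_x\rangle_R,\qquad N_\mu(s)=\operatorname{tr}\,C_\mu(C_\mu+s)^{-1}.$$

Both are at most $\kappa_R^2/s$. Let $\omega(ds)$ be the multiple of $s^{-2/3}ds$ for which $\int_0^\infty\frac{\lambda}{\lambda+s}\,\omega(ds)=\lambda^{1/3}$. Then

$$\sum_j\lambda_j(R,\mu)^{1/3}=\int_0^\infty N_\mu\,d\omega.$$

*Step 1: the tails are uniformly small.* We claim that

$$\eta(\delta):=\sup_\mu\int_0^\delta N_\mu\,d\omega\longrightarrow0\quad\text{as }\delta\to0.$$

Otherwise there is a $\theta>0$ with $\eta(\delta)>\theta$ for every $\delta$. We can then choose inductively measures $\mu_k$ and numbers $b_1>b_2>\dots>0$ with $\int_{b_{k+1}}^{b_k}N_{\mu_k}\,d\omega>\theta$.

Let $w_k=6/(\pi k)^2$ and $\mu=\sum_kw_k\mu_k$. Since $C_\mu\ge w_kC_{\mu_k}$, monotonicity of eigenvalues gives $N_\mu(s)\ge N_{\mu_k}(s/w_k)$. The intervals $(w_kb_{k+1},w_kb_k)$ are disjoint, so a change of variables yields

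$$\int_0^\infty N_\mu\,d\omega\ge\theta\sum_kw_k^{1/3}=\infty.$$

This contradicts the hypothesis and proves the claim. For small $\delta$ it follows that

$$\tau(R)\le\eta(\delta)+\kappa_R^2\int_\delta^\infty s^{-1}\,\omega(ds)<\infty.$$

*Step 2: an optimal measure for one range of scales.* Let $I\subset(0,\infty)$ be an interval bounded away from zero, and set

$$\Psi(\mu)=\int_I\log\det(1+C_\mu/s)\,\omega(ds).$$

For positive trace class operators, $|\log\det(1+A)-\log\det(1+B)|\le\|A-B\|_{S_1}$. Also $\int_Is^{-1}\,d\omega<\infty$. Hence $\Psi$ is continuous on the compact set $\mathcal P(\mathcal X)$ and has a maximizer $\mu$. The same bound justifies differentiation under the integral.

The right derivative of $\Psi((1-t)\mu+t\delta_x)$ at $t=0$ is $\int_I(\ell_\mu(x,s)-N_\mu(s))\,\omega(ds)$. It cannot be positive, so

$$\sup_x\int_I\ell_\mu(x,s)\,\omega(ds)\le\int_IN_\mu\,d\omega.\tag{9}$$

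The resolvent identity gives $|\ell_\mu(x,s)-\ell_{\mu'}(x,s)|\le\kappa_R^2\|C_\mu-C_{\mu'}\|/s^2$. Thus the left side of (9) is weakly continuous in $\mu$. Probability measures equivalent to $\rho$ are weakly dense. We may therefore replace $\mu$ by one of them, with an arbitrarily small increase in the left side.

*Step 3: combining the scales.* Fix $\delta\in(0,1)$, and choose $s_k\downarrow0$ with $\eta(s_k)<\delta^24^{-k}$ for $k\ge1$. Put $I_0=[s_1,\infty)$ and $I_k=[s_{k+1},s_k)$. By Step 2 there are probability measures $\mu_k$ equivalent to $\rho$ with

$$\sup_x\int_{I_0}\ell_{\mu_0}(x,s)\,d\omega\le\tau(R)+\delta,\qquad \sup_x\int_{I_k}\ell_{\mu_k}(x,s)\,d\omega\le\delta^24^{-k}\quad(k\ge1).$$

Let $\mu=(1-\delta)\mu_0+\delta\sum_{k\ge1}2^{-k}\mu_k$. If $\mu\ge w\mu'$ with $0<w\le1$, then $C_\mu+s\ge w(C_{\mu'}+s)$, and hence $\ell_\mu\le\ell_{\mu'}/w$. The continuous functions $D_k(x)=\int_{I_k}\ell_\mu(x,s)\,d\omega$ therefore satisfy

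$$D_0\le\frac{\tau(R)+\delta}{1-\delta},\qquad D_k\le\delta2^{-k}\quad(k\ge1).$$

Their sum $D$ is continuous, and $D\le\tau(R)+\varepsilon$ if $\delta$ is small.

Since $\mu$ has full support, $C_\mu$ is injective. Its eigenvectors $\lambda_j^{1/2}\phi_j$ thus form an orthonormal basis of $\mathcal H_R$. Consequently

$$\ell_\mu(x,s)=\sum_j\frac{\lambda_j}{\lambda_j+s}\,\phi_j(x)^2,\qquad D(x)=\sum_j\lambda_j^{1/3}\phi_j(x)^2.$$

By Dini's theorem the last series converges uniformly. By the Cauchy–Schwarz inequality so does (6), and $K(x,x)=D(x)$. ■

### A.3 Proof for Theorem 9

The space $\mathcal H_Q$ is separable, and its Borel sets are generated by the point evaluations. The law of $f$ is therefore carried by a union of compact sets $B_n\subset\mathcal H_Q$. For sufficiently small $t_n>0$, the set $\{0\}\cup\bigcup_nt_nB_n$ is compact.

By a theorem of Grothendieck, every compact subset of a Banach space lies in the closed convex hull of a sequence tending to zero (Lindenstrauss and Tzafriri, 1977, Proposition 1.e.2). Hence there are $\psi_j\to0$ in $\mathcal H_Q$ such that every $h\in\bigcup_nB_n$ has the form

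$$h=\sum_jc_j\psi_j,\qquad\sum_j|c_j|<\infty.\tag{10}$$

Fix $\varepsilon>0$. After rescaling we may assume $\|\psi_j\|_Q\le\varepsilon$ for all $j$.

Choose distinct points $u_j\to u_\infty$, all different from $u_\infty$, such that $q_j=Q_{u_j}-Q_{u_\infty}$ has norm at most $\varepsilon$. Note that $q_j\to0$. Choose continuous functions $b_j:\mathcal X\to[0,1]$ with disjoint supports, $b_j(u_j)=1$ and $b_j(u_\infty)=0$. Define

$$v_{2j}=\psi_j-q_{2j},\qquad v_{2j-1}=q_{2j-1}-\psi_j,\qquad \Phi_\pm(x)=Q_x\pm\sum_jb_j(x)v_j.$$

Since $v_j\to0$ and the supports are disjoint, the maps $\Phi_\pm:\mathcal X\to\mathcal H_Q$ are continuous. So $K_\pm(x,u)=\langle\Phi_\pm(x),\Phi_\pm(u)\rangle_Q$ are Mercer kernels, and $|K_\pm-Q|\le4\varepsilon\kappa_Q+4\varepsilon^2$. By construction,

$$\Phi_+(u_{2j})-\Phi_+(u_\infty)=\psi_j=\Phi_-(u_{2j-1})-\Phi_-(u_\infty).$$

For $h$ as in (10), define the finite measures

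$$\gamma_+=\tfrac12\sum_jc_j(\delta_{u_{2j}}-\delta_{u_\infty}),\qquad \gamma_-=\tfrac12\sum_jc_j(\delta_{u_{2j-1}}-\delta_{u_\infty}).$$

Then $\mathcal L_{K_\pm}[\gamma_\pm](x)=\frac12\langle\Phi_\pm(x),h\rangle_Q$. These two functions add up to $\langle Q_x,h\rangle_Q=h(x)$. ■

### A.4 Proof for Proposition 10

Write $\Delta_n=n+[0,1)^d$ and $F_n=F(\Delta_n)$. Let $S:L^2(F)\to L^2(\mu)$ be the operator with kernel $e^{i\xi\cdot x}$ between the complex spaces. Then $SS^*$ is the integral operator of $R$, so $\sum_j\lambda_j(R,\mu)^{1/3}=\|S\|_{S_{2/3}}^{2/3}$.

Suppose $\sum_nF_n^{1/3}<\infty$, and let $r=\max_{x\in\mathcal X}|x|$. Taylor expansion on each cube gives

$$e^{i\xi\cdot x}=\sum_{n\in\mathbb Z^d}\ \sum_{p\in\mathbb N_0^d}e^{in\cdot x}\frac{(ix)^p}{p!}\,(\xi-n)^p\,1_{\Delta_n}(\xi).$$

The $(n,p)$ term defines an operator of rank at most one and norm at most $F_n^{1/2}r^{|p|}/p!$. By subadditivity, uniformly in $\mu$,

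$$\|S\|_{S_{2/3}}^{2/3}\le\sum_nF_n^{1/3}\sum_p\big(r^{|p|}/p!\big)^{2/3}<\infty.$$

Conversely, suppose $\tau(R)<\infty$. Translate $\mathcal X$ so that $0$ is an interior point, and take $\mu$ to be Lebesgue measure on $\mathcal X$; its normalization is immaterial. Choose a smooth probability density $\psi$, supported in so small a ball about $0$ in $\mathcal X$ that $\hat\psi(\xi)=\int e^{-i\xi\cdot x}\psi(x)\,dx$ satisfies $|\hat\psi-1|\le1/4$ on $\Delta_0$. Since $\hat\psi$ decays rapidly, there is a positive integer $L$ with

$$\sum_{n\in L\mathbb Z^d\setminus\{0\}}\ \sup_{\Delta_n}|\hat\psi|\le1/4.$$

Let $\Lambda$ consist of those $n$ in one coset of $L\mathbb Z^d$ for which $F_n>0$. Define $A:\ell^2(\Lambda)\to L^2(\mu)$ and $B:L^2(F)\to\ell^2(\Lambda)$ by

$$(Ac)(x)=\psi(x)\sum_{l\in\Lambda}c_le^{il\cdot x},\qquad (Bh)_n=F_n^{-1/2}\int_{\Delta_n}h\,dF.$$

Both are bounded, by Parseval's identity and the Cauchy–Schwarz inequality respectively. We have $BS^*A=\operatorname{diag}(F_n^{1/2})\,V$, where

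$$V_{nl}=F_n^{-1}\int_{\Delta_n}\hat\psi(\xi-l)\,F(d\xi).$$

All absolute row and column sums of $V-1$ are at most $1/2$, so $V$ is invertible by Schur's test. Hence $\operatorname{diag}(F_n^{1/2})=BS^*AV^{-1}$ belongs to $S_{2/3}$, that is, $\sum_{n\in\Lambda}F_n^{1/3}<\infty$. Summing over the finitely many cosets proves the equivalence.

Finally, $\mathcal L_R[\gamma]=0$ implies $\int|\hat\gamma|^2\,dF=0$. If $F$ has a nonzero absolutely continuous part, the real analytic function $\hat\gamma$ vanishes on a set of positive Lebesgue measure, and so $\gamma=0$. ■

### A.5 Proof for Proposition 11

Let $\Lambda=\{n:a_n<\infty\}$, and note that $a_{-n}=a_n$. For a trigonometric polynomial $g$ with spectrum in $\Lambda$, we have $|g(0)|\le\|g_t\|_\infty\le\kappa_K\|g_t\|_K$ for every $t$. Therefore

$$|g(0)|^2\le\kappa_K^2\int\|g_t\|_K^2\,dt=\kappa_K^2\sum_{n\in\Lambda}a_n|\hat g(n)|^2.$$

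Taking $\hat g(n)=1/a_n$ on finite subsets of $\Lambda$ gives $\sum_n1/a_n\le\kappa_K^2$. This proves the first claim.

Suppose $m=\int\|f_t\|_{\mathcal G_K}\,dt<\infty$. The map $t\mapsto f_t$ takes values in the separable space $\mathcal H_K$ almost everywhere and is weakly measurable. Since $\|f_t\|_K\le\kappa_K\|f_t\|_{\mathcal G_K}$, it is Bochner integrable. Evaluation at points shows that

$$\int f_t\,e^{-2\pi int}\,dt=\hat f(n)e_n\quad\text{in }\mathcal H_K.$$

Thus $\hat f$ vanishes off $\Lambda$. For every real trigonometric polynomial $g$ with spectrum in $\Lambda$, this identity and (2) give

$$\Big|\sum_{n\in\Lambda}a_n\hat f(n)\overline{\hat g(n)}\Big|=\Big|\int\langle f_t,g_t\rangle_K\,dt\Big|\le m\|g\|_\infty.$$

By the Hahn–Banach and Riesz theorems there is a $\gamma\in\mathcal B(\mathbb T)$ with $\|\gamma\|\le m$ and $\hat\gamma(n)=a_n\hat f(n)$ for $n\in\Lambda$. Then $f=\bar K*\gamma$. ■

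### A.6 Proof for Theorem 12

Suppose $f=k*M$ lies in $\mathcal G_K$ almost surely, for some Mercer kernel $K$. An almost surely finite measurable seminorm of a symmetric $\alpha$-stable vector has finite moments of every order below $\alpha$ (de Acosta, 1975). Hence $\mathbb E\|f\|_{\mathcal G_K}<\infty$. Since $f$ is stationary, Proposition 11 gives $\mathbb E\|f\|_{\mathcal G_{\bar K}}<\infty$.

Almost surely all Fourier coefficients of $f$ are nonzero, so all $a_n$ are finite. The unique measure $Z$ with $f=\bar K*Z$ has $\hat Z(n)=a_n\hat k(n)\hat M(n)$. Let $g_N$ be the Fejér means of the formal series $\sum_na_n\hat k(n)e_n$. Then $g_N*M$ is a Fejér mean of $Z$, and

$$c_\alpha\|g_N\|_{L^\alpha}=\mathbb E\|g_N*M\|_{L^1}\le\mathbb E\|Z\|<\infty.$$

A weak limit point $g\in L^\alpha$ of $(g_N)$ satisfies $k=\bar K*g$.

Conversely, let $k=K*g$ with $g\in L^\alpha$, and let $g_N$ be the Fejér means of $g$. The same identity, applied to $g_N-g_{N'}$, shows that $g_N*M$ converges in $L^1(\mathbf P\otimes du)$ to some $W$. Comparing Fourier coefficients gives $f=K*W\in\mathcal G_K$ almost surely.

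For the second statement we use two results of Hardy and Littlewood (Zygmund, 1959, Chapter XII, (3.19) and (6.6)). First, every $g\in L^\alpha$ satisfies

$$\sum_{n\ge1}n^{\alpha-2}|\hat g(n)|^\alpha<\infty.\tag{11}$$

Second, an even sequence that decreases to zero for $n\ge1$ and satisfies (11) is the sequence of Fourier coefficients of a function in $L^\alpha$.

If $k=K*g$, the $n$th term of (7) equals

$$\hat K(n)^{\alpha/(\alpha+1)}\big(n^{\alpha-2}|\hat g(n)|^\alpha\big)^{1/(\alpha+1)}.$$

So (7) follows from $\sum_n\hat K(n)<\infty$, (11) and Hölder's inequality.

Now assume (7), with $\hat k$ non-increasing. By Cauchy condensation, the numbers

$$t_j=\big(2^{j(2\alpha-1)}\hat k(2^j)^\alpha\big)^{1/(\alpha+1)},\qquad j\ge0,$$

are summable. Put $\beta_j=2^j\hat k(2^j)/t_j$. Then $2^{j(\alpha-1)}\beta_j^\alpha=t_j$, and in particular $\beta_j\to0$. Define $\hat g(0)=1$ and $\hat g(\pm n)=\sup_{i\ge j}\beta_i$ for $2^j\le n<2^{j+1}$. This sequence decreases to zero for $n\ge1$. Because $\alpha>1$,

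$$\sum_{n\ge1}n^{\alpha-2}\hat g(n)^\alpha\le\sum_j2^{j(\alpha-1)}\sum_{i\ge j}\beta_i^\alpha\le C\sum_it_i<\infty.$$

So $g\in L^\alpha$. Finally,

$$\sum_{n\ge1}\frac{\hat k(n)}{\hat g(n)}\le\sum_j\frac{2^j\hat k(2^j)}{\beta_j}=\sum_jt_j<\infty.$$

Hence $\hat K=\hat k/\hat g$ defines a stationary Mercer kernel with $k=K*g$. ■

### A.7 Proof for Theorem 13

For even $m$, take $\hat K(0)=1$ and $\hat K(n)=(2\pi n)^{-m}$ for $n\ne0$. Then $(K*\gamma)^{(m)}=(-1)^{m/2}(\gamma-\gamma(\mathbb T)\,du)$, so $\mathcal G_K\subset BV^m$. Every $f\in BV^m$ equals $K*\big((-1)^{m/2}f^{(m)}+\hat f(0)\,du\big)$, which gives the reverse inclusion.

Now suppose $\mathcal G_K=BV^m$ for some Mercer kernel $K$. Give $BV^m$ the norm $\|f\|_\infty+\|f^{(m)}\|$. Both spaces are Banach spaces continuously embedded in $C(\mathbb T)$, so their norms are equivalent by the closed graph theorem.

Let $h_n=\mathcal L_K[e_n\,du]$ for $n\ge1$. Its real and imaginary parts lie in the unit ball of $\mathcal G_K$. Hence $\|h_n^{(m)}\|\le C$ for a constant $C$ independent of $n$. By (2),

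$$\|h_n\|_K^2=\hat h_n(n)\le C(2\pi n)^{-m},\qquad\langle e_n,h_n\rangle_K=1.$$

The Cauchy–Schwarz inequality gives $a_n\ge(2\pi n)^m/C$.

The Bernoulli spline $B=\sum_{n\ne0}(2\pi in)^{-m}e_n$ is real and has $B^{(m)}=\delta_0-du$. Its translates are bounded in $BV^m$, and so in $\mathcal G_K$. By Proposition 11, $B=\bar K*\gamma$ for a real measure $\gamma$. Therefore

$$i^m\hat\gamma(n)=a_n(2\pi n)^{-m}\ge1/C\qquad(n\ge1).$$

By dominated convergence, $N^{-1}\sum_{n=1}^N\hat\gamma(n)\to\gamma(\{0\})$. So $i^m\gamma(\{0\})$ is a positive real number. Since $\gamma(\{0\})$ is real, $m$ is even. ■
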